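\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Abar}{\bar{\bm{A}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Consistency of neighborhood smoothing with node features\\ via an oracle comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighborhood smoothing estimates the edge probabilities of a network by averaging the adjacency rows of nodes that look alike. Su, Wong and Lee let node features take part in the choice of these nodes, and they bounded the error of the resulting estimator. The analysis is delicate because the same edges are used first to select the neighbors and then to form the average. This paper gives a short proof of their theorem, with the same assumptions and the same rate. A deterministic inequality compares the selected average with the average over any other set of comparable size. That set can be chosen from the latent labels alone, so no probabilistic statement about the selected neighbors is needed. The remaining estimates use only Hoeffding's lemma and Markov's inequality.
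\end{abstract}

\section{Introduction}

In a graphon model, each node of a network carries a hidden label, and two nodes are joined with a probability determined by their labels. An oracle who knew the labels could estimate the edge probabilities of a node by averaging the adjacency rows of nodes with nearby labels. The Neighborhood Smoothing (NBS) method of \citet{zlz} imitates this oracle using a dissimilarity computed from the network. The Feature Assisted Neighborhood Smoothing (FANS) method of \citet{swl} adds a second dissimilarity computed from noisy node features.

The oracle is easy to analyze: given the labels, each entry of its estimate is an average of independent variables. This independence is lost for NBS and FANS, whose neighborhoods depend on the edges being averaged. The point of this paper is that both methods can be compared with the oracle by an inequality that holds for every graph. This gives a simpler proof of the main theorem of \citet{swl}.

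Section~\ref{sec:background} describes the model, the earlier proofs and what is new here. Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:discussion} comments on the scope of the argument. The appendix contains the complete proof.

\section{Background}
\label{sec:background}

We write $\bm{A}_{i\cdot}$ for row $i$ of a matrix $\bm{A}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Graphon and node features}

Let $w:[0,1]^2\to[0,1]$ be symmetric and measurable, and let the labels $u_1,\dots,u_n$ be independent and uniform on $[0,1]$. The target of estimation is the matrix $\bm{P}$ with entries $P_{ij}=w(u_i,u_j)$. We observe a symmetric adjacency matrix $\bm{A}$ whose entries $A_{ij}$, $i<j$, are independent $\text{Bernoulli}(P_{ij})$ variables given the labels. Its diagonal is zero, although the proof uses only $A_{ii}\in[0,1]$. We also observe features
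\[
\bm{X}_i=f(u_i)+\bm{e}_i\in\mathbb{R}^p,\qquad i=1,\dots,n,
\]
where $f$ is unknown and the noise vectors $\bm{e}_i$ are independent of each other and of the labels.

\subsection{Related work}

\citet{zlz} introduced NBS and proved that its mean squared error in every row is of order at most $\sqrt{\log n/n}$. Their proof is the closest precedent for ours. It has three parts. First, nodes with nearby labels are numerous and have small dissimilarity, which bounds the radius of each selected neighborhood. Second, small dissimilarity is shown to imply close rows of $\bm{P}$, which bounds the bias. This converse requires replacing each of the two nodes by a surrogate with a nearby label, and passing between $\bm{P}^2$ and $\bm{A}^2$. Third, the variance of the selected average is bounded through uniform concentration of the inner products between rows of $\bm{A}-\bm{P}$.

\citet{swl} follow the same three parts for FANS. To handle the features, they also prove that products of sub-Gaussian variables are sub-exponential, and they apply Bernstein's inequality separately for large and small $p$. We know of no other proof of their theorem.

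Later work extends neighborhood smoothing to multi-layer networks \citep{he} and time-varying networks \citep{llr}. \citet{ak} remove the dependence between selection and averaging by a leave-one-out construction. That construction changes the estimator, and their entrywise bias bounds use further identifiability assumptions. Oracle averages over blocks of nearby labels are a familiar tool for histogram estimators of graphons \citep{ca,ow}.

\subsection{Our contribution}

The new ingredient is Lemma~\ref{lem:compare}. \citet{zlz} expand the squared distance between two rows of $\bm{P}$ into inner products. We apply this expansion to two \emph{averages of rows of $\bm{A}$}. The dissimilarity then controls the resulting terms by its very definition, apart from a small fraction in which two indices coincide.

This replaces both the second and the third part of the earlier proofs. There is no bias--variance decomposition of the selected average, no converse bound, no surrogate node, and no concentration bound for $(\bm{A}-\bm{P})^2$. The only cost is one application of Hoeffding's bound to the oracle. We keep the first part, whose idea is due to \citet{zlz}, and prove it directly. For the features, conditioning on one noise vector treats all $p$ at once, without sub-exponential variables or Bernstein's inequality.

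\section{Methodology}
\label{sec:method}

We recall FANS as defined by \citet{swl}. For $i\neq j$, the network and feature dissimilarities are
\begin{equation}
\label{eq:diss}
\tilde d_0^2(i,j)=\frac1n\max_{k\neq i,j}|\langle \bm{A}_{i\cdot}-\bm{A}_{j\cdot},\bm{A}_{k\cdot}\rangle|,
\qquad
\hat s^2(i,j)=\frac1p\max_{k\neq i,j}|\langle \bm{X}_i-\bm{X}_j,\bm{X}_k\rangle|.
\end{equation}
Given $\lambda\ge0$, they are combined into
\begin{equation}
\label{eq:dhat}
\hat d^2(i,j)=\tilde d_0^2(i,j)+t_{ij}/n^2+\lambda\hat s^2(i,j).
\end{equation}
The numbers $t_{ij}\in[0,1]$ serve to break ties. FANS draws them at random, and here they may be arbitrary.

For a bandwidth $h\in(0,1)$, put $m=\lceil h(n-1)\rceil$. The sample $h$-quantile $q_i$ of the values $\hat d(i,j)$, $j\neq i$, is the $m$-th smallest of them. The neighborhood of node $i$ is
\[
N_i=\{j\neq i:\hat d(i,j)\le q_i\},
\]
so $|N_i|\ge m$. Write $\Abar_S=|S|^{-1}\sum_{j\in S}\bm{A}_{j\cdot}$ for the average of the rows in a set $S$. The FANS estimator $\hat{\bm{P}}$ is given by
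\[
\tilde{\bm{P}}_{i\cdot}=\Abar_{N_i},\qquad \hat{\bm{P}}=(\tilde{\bm{P}}+\tilde{\bm{P}}^T)/2.
\]
The proof works for any integer $m$ of order $nh$, so the rounding convention for the quantile is immaterial.

\section{Theoretical Results}
\label{sec:theory}

By a partition of $[0,1]$ we mean the open intervals, called pieces, between points $0=x_0<\dots<x_K=1$. Nothing is required at the endpoints, which the labels avoid almost surely.

\begin{definition}[Piecewise Lipschitz graphons]
A graphon $w$ belongs to $\mathcal{W}_{\delta;L}$ if there is a partition into pieces of length at least $\delta$ such that $|w(u,v)-w(u',v')|\le L(|u-u'|+|v-v'|)$ whenever $u,u'$ share a piece and $v,v'$ share a piece.
\end{definition}

\begin{definition}[Piecewise Lipschitz features]
A function $f:[0,1]\to\mathbb{R}^p$ belongs to $\mathcal{F}_{\delta;L}$ if there is a partition into pieces of length at least $\delta$, on each of which every coordinate of $f$ is $L$-Lipschitz.
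\end{definition}

\begin{definition}[Sub-Gaussian variables]
A centered random variable $Z$ is sub-Gaussian$(v)$ if $\E e^{sZ}\le e^{vs^2/2}$ for every real $s$.
\end{definition}

A \emph{common piece} is a nonempty intersection of a piece of $w$ with a piece of $f$. Let $\delta_{f\cap w}$ be the length of the shortest one. Put $r=\sqrt{\log n/n}$ and
\[
\mathcal{M}(\sigma,p,n)=
\begin{cases}
\max\bigl\{r,\ \sigma\sqrt{\log n/p},\ \sigma^2\sqrt{\log n/p}\bigr\} & \text{if } p>4\log n,\\[4pt]
\max\bigl\{r,\ \sigma\sqrt{\log n/p},\ \sigma^2\log n/p\bigr\} & \text{if } p\le4\log n.
\end{cases}
\]
The following is Theorem~3.1 of \citet{swl}. We include the row-wise, high-probability form that their proof also yields.

\begin{theorem}[Consistency of $\hat{\bm{P}}$]
\label{thm:main}
Fix positive constants $L^w,L^f,M,C_0$, and allow $w,f,p,\sigma,\lambda$ to vary with $n$. Suppose that
\begin{itemize}
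\item[(i)] $w\in\mathcal{W}_{\delta_1;L^w}$ and $f\in\mathcal{F}_{\delta_2;L^f}$ for some $\delta_1,\delta_2>0$, which may vary with $n$;
\item[(ii)] $\delta_{f\cap w}/r\to\infty$;
\item[(iii)] the noise coordinates $e_{ik}$ are independent and sub-Gaussian$(\sigma^2)$;
\item[(iv)] $\|f(u)\|^2\le Mp$ for every $u$;
\item[(v)] $h=C_0r$.
\end{itemize}
Then
\[
\frac1{n^2}\|\hat{\bm{P}}-\bm{P}\|_F^2=\mathcal{O}_P\left(\sqrt{\frac{\log n}{n}}\right)+\lambda\,\mathcal{O}_P\bigl(\mathcal{M}(\sigma,p,n)\bigr).
\]
More precisely, for each $\gamma>0$ there is a constant $C=C(\gamma,L^w,L^f,M,C_0)$ such that, for all large $n$, with probability at least $1-7n^{-\gamma}$,
\begin{equation}
\label{eq:rowwise}
\max_i\frac1n\|\tilde{\bm{P}}_{i\cdot}-\bm{P}_{i\cdot}\|^2\le C\bigl(r+\lambda\mathcal{M}(\sigma,p,n)\bigr)
\qquad\text{for all }\lambda\ge0.
\end{equation}
\end{theorem}

How large $n$ must be depends only on $\gamma$, $C_0$ and the sequence $\delta_{f\cap w}$. Since \eqref{eq:rowwise} holds for all $\lambda$ on one event, it also applies when $\lambda$ is chosen from the data. Taking $f=0$, $\lambda=0$ and $t_{ij}=0$ recovers the row-wise bound for NBS in Theorem~1 of \citet{zlz}.

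\section{Discussion}
\label{sec:discussion}

The proof separates the selection rule from the statistical model. The selection rule enters only through Lemma~\ref{lem:compare}, which uses no property of $\hat d$ except $\hat d\ge\tilde d_0$. That lemma therefore holds with any nonnegative penalty in place of $\lambda\hat s^2$, even one computed from $\bm{A}$. The model enters only through Lemma~\ref{lem:cells}, which concerns sets of nodes fixed by the labels.

The rate obtained is the same as before. The earlier proofs also show, as an intermediate step, that each selected neighbor of $i$ has a row of $\bm{P}$ close to $\bm{P}_{i\cdot}$. The theorem does not assert this, and the present argument bypasses it.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Since $\bm{P}$ is symmetric, the triangle inequality gives
\[
\|\hat{\bm{P}}-\bm{P}\|_F^2\le\|\tilde{\bm{P}}-\bm{P}\|_F^2\le n\max_i\|\tilde{\bm{P}}_{i\cdot}-\bm{P}_{i\cdot}\|^2.
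\]
It is therefore enough to prove \eqref{eq:rowwise}. We start with the deterministic comparison.

\begin{lemma}
\label{lem:compare}
For every node $i$ and every set $B$ of at least $m$ nodes with $i\notin B$,
\[
\frac1n\|\Abar_{N_i}-\Abar_B\|^2\le4\max_{j\in B}\hat d^2(i,j)+\frac4m.
\]
\end{lemma}

\begin{proof}
Let $\rho=\max_{j\in B}\hat d^2(i,j)$. Since $|B|\ge m$, we have $q_i^2\le\rho$. Hence $\tilde d_0^2(i,j)\le\rho$ for every $j\in N_i\cup B$, and
\[
\frac1n|\langle\bm{A}_{j\cdot}-\bm{A}_{i\cdot},\bm{A}_{k\cdot}\rangle|\le\rho+\mathbf{1}\{j=k\}
\qquad\text{for all }j,k\in N_i\cup B.
\]
For $j\neq k$ this follows from the definition \eqref{eq:diss}, and for $j=k$ the left side is at most $1$. Average over $(j,k)\in S\times T$, where $S,T\in\{N_i,B\}$. At most a fraction $1/m$ of these pairs have $j=k$, so $G(S,T):=\langle\Abar_S-\bm{A}_{i\cdot},\Abar_T\rangle/n$ satisfies $|G(S,T)|\le\rho+1/m$. The lemma follows because
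\[
\frac1n\|\Abar_{N_i}-\Abar_B\|^2=G(N_i,N_i)-G(B,N_i)-G(N_i,B)+G(B,B).\qedhere
\]
\end{proof}

We next choose the oracle sets. Below, $\lesssim$ hides factors depending only on $\gamma,L^w,L^f,M,C_0$. Put
\[
z=\sqrt{2(\gamma+3)\log n},\qquad \Delta=\frac{m+1}{n}+\frac{z}{\sqrt n}.
\]
By (v), $m$ is of order $nr$, so
\begin{equation}
\label{eq:orders}
z/\sqrt n\le\Delta\lesssim r\qquad\text{and}\qquad 1/m\le z^2/m\lesssim r.
\end{equation}
By (ii), $\Delta\le\delta_{f\cap w}$ for large $n$. We can then cut every common piece into intervals, called \emph{cells}, with lengths between $\Delta$ and $2\Delta$. There are at most $1/\Delta\le n$ cells. Let $B_i$ be the set of nodes $j\neq i$ whose label lies in the same cell as $u_i$.

\begin{lemma}
\label{lem:cells}
For large $n$, with probability at least $1-7n^{-\gamma}$, the following hold for all $i$ and all $j\in B_i$:
\begin{align*}
&\text{\rm(a)}\quad |B_i|\ge m, &&\text{\rm(b)}\quad \|\Abar_{B_i}-\bm{P}_{i\cdot}\|^2/n\lesssim r,\\
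&\text{\rm(c)}\quad \tilde d_0^2(i,j)\lesssim r, &&\text{\rm(d)}\quad \hat s^2(i,j)\lesssim\mathcal{M}(\sigma,p,n).
\end{align*}
\end{lemma}

\begin{proof}
Let $\varepsilon=e^{-z^2/2}=n^{-\gamma-3}$. If $Z$ is sub-Gaussian$(v)$, then Markov's inequality for $e^{\pm sZ}$ gives
\begin{equation}
\label{eq:tail}
|Z|\le z\sqrt v\quad\text{except with probability at most }2\varepsilon.
\end{equation}
We use this for two kinds of variables. A sum of at most $N$ independent $[-1,1]$-valued variables, minus its mean, is sub-Gaussian$(N)$ by Hoeffding's lemma \citep{hoeffding}. For a fixed vector $\bm{a}$, the variable $\langle\bm{a},\bm{e}_k\rangle$ is sub-Gaussian$(\sigma^2\|\bm{a}\|^2)$ by (iii). The exceptional probabilities are added up at the end.

\medskip\noindent
(a) The number of labels in a cell is a sum of $n$ independent indicators, and its mean is at least $n\Delta$. By \eqref{eq:tail}, it is at least $n\Delta-z\sqrt n=m+1$.

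From now on, condition on labels for which (a) holds. The sets $B_i$ are then fixed, and (i) gives $|P_{jl}-P_{il}|\le2L^w\Delta$ for all $j\in B_i$ and all $l$.

\medskip\noindent
(b) Fix $i$ and $l$. The variables $A_{jl}$, $j\in B_i\setminus\{l\}$, are independent, with means within $2L^w\Delta$ of $P_{il}$. Allowing $1/m$ for a possible term $j=l$, we obtain from \eqref{eq:tail} and \eqref{eq:orders}
\[
\Bigl|\frac1{|B_i|}\sum_{j\in B_i}(A_{jl}-P_{il})\Bigr|\le2L^w\Delta+\frac{z}{\sqrt m}+\frac1m\lesssim\sqrt r.
\]
Square this and average over $l$.

\medskip\noindent
(c) Fix $i$, $j\in B_i$ and $k\neq i,j$. The variables $(A_{il}-A_{jl})A_{kl}$, $l\notin\{i,j,k\}$, involve disjoint sets of edges, so they are independent. They lie in $[-1,1]$ and have means $(P_{il}-P_{jl})P_{kl}$. Allowing $3$ for the other three values of $l$, we obtain
\[
|\langle\bm{A}_{i\cdot}-\bm{A}_{j\cdot},\bm{A}_{k\cdot}\rangle|\le2L^w\Delta n+z\sqrt n+3\lesssim nr.
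\]

\medskip\noindent
(d) First, for each $k$, except with probability at most $\varepsilon$,
\begin{equation}
\label{eq:norm}
\|\bm{e}_k\|^2\le2\sigma^2(p+z^2).
\end{equation}
This is trivial if $\sigma=0$. Otherwise we use the standard Gaussian linearization, as in \citet{hkz}. For an independent $\bm{g}\sim N(0,\bm{I}_p)$,
\[
\E e^{\|\bm{e}_k\|^2/(4\sigma^2)}=\E e^{\langle\bm{g},\bm{e}_k\rangle/(\sqrt2\sigma)}\le\E e^{\|\bm{g}\|^2/4}=2^{p/2}\le e^{p/2},
\]
and Markov's inequality gives \eqref{eq:norm}.

Now fix $i$, $j\in B_i$ and $k\neq i,j$, and let $\bm{a}=f(u_i)-f(u_j)$. Then
\[
\langle\bm{X}_i-\bm{X}_j,\bm{X}_k\rangle=\langle\bm{a},f(u_k)\rangle+\langle\bm{a},\bm{e}_k\rangle+\langle\bm{e}_i-\bm{e}_j,\bm{X}_k\rangle.
\]
By (i), (iv) and the Cauchy--Schwarz inequality, the first term is at most $2L^f\Delta\sqrt M\,p$ in absolute value. The second is sub-Gaussian$(4\sigma^2Mp)$, since $\|\bm{a}\|\le2\sqrt{Mp}$. Given $\bm{e}_k$, the third is sub-Gaussian$(2\sigma^2\|\bm{X}_k\|^2)$. Apply \eqref{eq:tail} to the last two terms, and use $\|\bm{X}_k\|\le\sqrt{Mp}+\sqrt2\sigma(\sqrt p+z)$, which follows from \eqref{eq:norm}. With $x=\log n/p$, this gives
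\[
\frac1p|\langle\bm{X}_i-\bm{X}_j,\bm{X}_k\rangle|
\lesssim\Delta+\frac{\sigma z}{p}\bigl(\sqrt p+\sigma\sqrt p+\sigma z\bigr)
\lesssim r+\sigma\sqrt x+\sigma^2(\sqrt x+x).
\]
The last expression is at most $5\mathcal{M}(\sigma,p,n)$, because $x\le\sqrt x$ when $x<1/4$ and $\sqrt x\le2x$ when $x\ge1/4$.

\medskip
We used \eqref{eq:tail} at most $n+n^2+3n^3$ times and \eqref{eq:norm} $n$ times. For $n\ge3$, the total exceptional probability is at most $7n^3\varepsilon=7n^{-\gamma}$.
\end{proof}

To finish, work on the event of Lemma~\ref{lem:cells}, which does not involve $\lambda$. By (a), Lemma~\ref{lem:compare} applies with $B=B_i$. Using (b)--(d), \eqref{eq:dhat} and \eqref{eq:orders}, we find for every $i$ and every $\lambda\ge0$ that
\begin{align*}
\frac1n\|\tilde{\bm{P}}_{i\cdot}-\bm{P}_{i\cdot}\|^2
&\le\frac2n\|\Abar_{N_i}-\Abar_{B_i}\|^2+\frac2n\|\Abar_{B_i}-\bm{P}_{i\cdot}\|^2\\
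&\lesssim\max_{j\in B_i}\hat d^2(i,j)+\frac1m+r
\ \lesssim\ r+\lambda\mathcal{M}(\sigma,p,n).
\end{align*}
This is \eqref{eq:rowwise}, and the theorem is proved.\qed

\end{document}
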